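# A Short Proof for Efficiently Decodable Non-Adaptive Threshold Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that between $u$ and $d$ of $n$ items are defective, where $2\le u\le d\le n$, and that a test is positive exactly when it contains at least $u$ defective items. Bui, Kuribayashi, Cheraghchi, and Echizen gave non-adaptive schemes whose $t$ outcomes can be decoded in time $t\times\mathrm{poly}(d^2\log n)$. We give a short, self-contained proof of both their deterministic and their randomized theorem. It uses no disjunct matrices, separating matrices, or error-correcting codes. It also gives stronger bounds. There exists a design with $t=O(d^3\log n\cdot\log\frac{\mathrm en}{d})$ tests that identifies every defective set, and a random design with $t=O(d^2\log n\cdot\log\frac d\epsilon)$ tests identifies any fixed defective set with probability at least $1-\epsilon$. The constants do not depend on $u$. Given random access to the design, decoding takes $O(t)$ time.

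## I. Introduction

Group testing, which originates with Dorfman [1], locates a few defective items among $n$ items by testing pools. In the threshold model of Damaschke [2], a pool must contain $u$ defective items to be detected. We study the noiseless version without a gap, in which every pool with fewer than $u$ defective items is negative. All pools are fixed before any outcome is seen, so the setting is *non-adaptive threshold group testing* (NATGT). The decoder is given only an upper bound $d$ on the number of defective items. Throughout, we write

$$\alpha=\left(\frac du\right)^u\left(\frac d{d-u}\right)^{d-u},$$

with $\alpha=1$ when $u=d$. This quantity can be as large as $2^d$.

Chen and Fu [3] used $O(\alpha d\log\frac nd)$ tests, with a decoding time that grows like $n^u$. Cheraghchi [4] reduced the number of tests to $O(d^2\log d\cdot\log\frac nd)$ for fixed $u$, without a sublinear-time decoder. Chan et al. [5] and Reisizadeh et al. [6] gave randomized schemes with fewer tests than ours, assuming exactly $d$ defective items and $u=o(d)$. Recently, Coja-Oghlan et al. [7] studied the precise constants for high-probability recovery with a fixed threshold and decoding time polynomial in $n$.

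Bui, Kuribayashi, Cheraghchi, and Echizen [8] achieved decoding time $t\times\mathrm{poly}(d^2\log n)$ for every threshold and an unknown number of defective items. Their proof has four parts:

1. A separating matrix supplies pools with exactly $u$ defective items.
2. A disjunct matrix and its complement convert threshold outcomes on such a pool into classical outcomes.
3. The decoder of Ngo, Porat, and Rudra [9] processes the converted outcomes.
4. A verification step removes the false positives caused by other pools.

Later schemes for this problem have a similar structure. The same authors [10] retained the framework and changed the matrices. Bui, Chee, and Vu [11] treated exactly $d$ defective items by composing a selector with two disjunct matrices and calling the decoder of Cheraghchi and Nakos [12]. All three papers import a theorem on efficiently decodable classical group testing.

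***Contributions:*** We prove the main results of [8], restated as Theorem 1 below, without importing such a theorem. We place the items on $O(d)$ random levels and read the binary index of the $u$th lowest defective item. This samples a defective item, and the decoder returns the items that are sampled often. The analysis consists of one counting argument, one conditioning argument, and a Chernoff bound. It also removes the factor $\alpha$, as Table I shows. As in [8], the deterministic design is shown to exist by the probabilistic method.

The individual ingredients are known. Padding a test with $u-1$ defective items is due to Damaschke [2] and is also used in [5], [11]. Reading an index by bit tests, and checking it against the bucket it came from, are standard in streaming and group testing [13], [14]. Voting among decoded indices appears in [15], and in [10] for error tolerance. The symmetry of the pivotal element of a random order underlies the Shapley–Shubik index [16] and min-wise hashing [17]. Cascaded group testing [18] takes the first defective item in an order as its basic observation. Our contribution is to combine these ideas in a chain of nested pools. The chain crosses the threshold whatever the number of defective items is, so no pool has to be certified as containing a prescribed number of them.

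**Table I.** Comparison with existing work. Earlier bounds are as reported by their authors.

| Scheme | Defective items | Number of tests $t$ | Imported decoder | Decoding type |
|---|---|---|---|---|
| Bui et al. [8] | $\le d$ | $O(\alpha d^3\log n\cdot\log\frac nd)$ | Yes | Deterministic |
| Bui et al. [10] | $\le d$ | $O\!\left(\frac{d^4\log^3n}{\log^2(d\log n)}\right)$ | Yes | Deterministic |
| Bui et al. [11], fixed $u$ | $d$ | $O(d^3\log^2n\cdot\log\frac nd)$ | Yes | Deterministic |
| **Theorem 3** | $\le d$ | $O(d^3\log n\cdot\log\frac{\mathrm en}d)$ | No | Deterministic |
| Bui et al. [8] | $\le d$ | $O(\alpha(u\log\frac du+\log\frac1\epsilon)d^2\log n)$ | Yes | Random |
| **Theorem 4** | $\le d$ | $O(d^2\log n\cdot\log\frac d\epsilon)$ | No | Random |

## II. Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We use the following notation:

1. $S\subseteq[n]$ is the defective set.
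2. $L=\lceil\log(n+2)\rceil$. We identify each item $j\in[n]$ with its $L$-bit binary expansion. Neither $0\cdots0$ nor $1\cdots1$ is an item.
3. $q$ is the power of two with $8d\le q<16d$.

### A. Problem definition

A test is a set $P\subseteq[n]$. Its outcome is 1 if $|P\cap S|\ge u$ and 0 otherwise. A design is a list of $t$ tests, or equivalently a $t\times n$ binary matrix. As in [8], a defective set always satisfies $u\le|S|\le d$, since a smaller set makes every outcome 0. Time is counted in operations on machine words of $O(\log(nt))$ bits.

Our target is the following result.

**Theorem 1** ([8, Theorems 4 and 5]). *Let $2\le u\le d\le n$ and $0<\epsilon<1$.*

*(i) Some design with $t=O(\alpha d^3\log n\cdot\log\frac nd)$ tests identifies every defective set.*

*(ii) Some random design with $t=O(\alpha(u\log\frac du+\log\frac1\epsilon)d^2\log n)$ tests identifies each fixed defective set with probability at least $1-\epsilon$.*

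*In both cases the decoding time is $t\times\mathrm{poly}(d^2\log n)$.*

These expressions degenerate at two endpoints. We read the factor $\log\frac nd$ as 1 when $n=d$. Likewise, we read $u\log\frac du+\log\frac1\epsilon$ as 1 when $u=d$ and $\epsilon>\frac12$.

### B. Levels and pivots

Given $h:[n]\to[q]$, we call $h(j)$ the *level* of item $j$.

**Definition 1.** A defective item is the *pivot* if exactly $u-1$ defective items lie on lower levels and no other defective item lies on its level.

**Lemma 1.** *If $h$ is uniformly random, then each $s\in S$ is the pivot with probability at least $6/q$.*

*Proof.* Let $k=|S|$. Take any map $g:S\to[q-2]$, and sort $S$ by the value of $g$, breaking ties by index. Leave the first $u-1$ values unchanged, add 1 to the $u$th value, and add 2 to all later values. The resulting map $S\to[q]$ has a pivot. It sorts $S$ in the same order as $g$, so $g$ can be recovered from it.

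Hence at least $(q-2)^k$ of the $q^k$ maps $S\to[q]$ have a pivot. By symmetry, $s$ is the pivot with probability at least

$$\frac1k\left(1-\frac2q\right)^k\ge\frac1d\left(1-\frac{2d}q\right)\ge\frac3{4d}\ge\frac6q.\qquad\blacksquare$$

## III. Proposed scheme

The design consists of independent blocks of tests. Each block votes for at most one item. Any given defective item is much more likely to receive that vote than all non-defective items together.

### A. A single block

Choose $h:[n]\to[q]$ uniformly at random. The block consists of the $qL$ tests

$$P_{i,b}=\{j:h(j)<i\}\ \cup\ \{j:h(j)=i\text{ and bit }b\text{ of }j\text{ is }1\},\qquad i\in[q],\ b\in[L].\tag{1}$$

Let $w_i$ be the $L$-bit word formed by the outcomes of $P_{i,1},\dots,P_{i,L}$. The block *votes for* $w_i$ if

$$w_i\in[n]\quad\text{and}\quad h(w_i)=i.\tag{2}$$

**Lemma 2.** *A block casts at most one vote. With $p=1/q$:*

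*(a) each $s\in S$ receives the vote with probability at least $6p$;*

*(b) the probability of a vote for any item outside $S$ is at most $p$ in total.*

*Proof.* Let $c$ be the $u$th smallest level of a defective item, counted with multiplicity. By (1), $w_i=0\cdots0$ for $i<c$ and $w_i=1\cdots1$ for $i>c$. So only level $c$ can produce a vote.

(a) If $s$ is the pivot, then $h(s)=c$. The defective items in $P_{c,b}$ are the $u-1$ lower ones, together with $s$ exactly when bit $b$ of $s$ is 1. Thus $w_c=s$, and the block votes for $s$. Now apply Lemma 1.

(b) Condition on the values of $h$ on $S$. They determine $c$ and $w_c$. If $w_c$ is an item outside $S$, then $h(w_c)$ is still uniform, so it equals $c$ with probability $1/q$. $\blacksquare$

***Example:*** Let $n=6$, $u=2$, $d=3$, and $S=\{2,5,6\}$. If these items have levels $3,7,20$, then $w_7=101$ and the block votes for item 5. If their levels are $20,7,7$, there is no pivot, and $w_7=101\wedge110=100$. This word names the non-defective item 4, which receives a vote only if $h(4)$ happens to be 7.

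### B. When the threshold equals $d$

The block above works for every threshold. For $u=d$ we shorten it, solely to match the bound in Theorem 1(ii) at that endpoint: we keep only the $L$ tests of level $q$.

Lemma 2 then holds with $p=1/(8q)$. Indeed, $|S|=d$, so a given $s\in S$ is the pivot and lies on level $q$ with probability

$$\frac1q\left(1-\frac1q\right)^{d-1}\ge\frac7{8q}\ge6p.$$

A vote requires $c=q$, which has probability at most $d/q\le1/8$. The conditioning in (b) therefore bounds the probability of a vote outside $S$ by $1/(8q)$.

### C. Encoding and decoding procedures

Fix an integer $\lambda\ge1$. The design consists of $m=\lambda/p$ independent blocks. The number of tests is

$$t=\begin{cases}\lambda q^2L&\text{if }u<d,\\ 8\lambda qL&\text{if }u=d.\end{cases}\tag{3}$$

> **Algorithm 1** (decoding)
>
> 1. In each block, read the words $w_i$ and record a vote according to (2).
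> 2. Return the items that have at least $3\lambda$ votes.

### D. Correctness of the decoding procedure

Fix $S$. Let $X_s$ be the number of votes for $s\in S$, and let $Y$ be the total number of votes for items outside $S$. Lemma 2 and the independence of the blocks give

$$\mathbb E\,2^{-X_s}\le(1-3p)^m\le\mathrm e^{-3\lambda},\qquad \mathbb E\,2^{Y}\le(1+p)^m\le\mathrm e^{\lambda}.$$

By Markov's inequality,

$$\Pr[X_s<3\lambda]\le(8/\mathrm e^3)^\lambda\le2^{-\lambda},\qquad \Pr[Y\ge3\lambda]\le(\mathrm e/8)^\lambda\le2^{-\lambda}.$$

If none of these $|S|+1$ events occurs, Algorithm 1 returns exactly $S$. It therefore fails with probability at most $(d+1)2^{-\lambda}$.

### E. The decoding complexity

The decoder reads each outcome once and looks up at most one value of $h$ per block. It tallies the votes in a binary trie, at a cost of $O(L)$ per vote. Since $mL\le t$, the total time is $O(t)$.

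Put $\beta=d$ if $u<d$, and $\beta=1$ if $u=d$. In view of (3), we have proved the following.

**Theorem 2.** *Let $2\le u\le d\le n$ and let $\lambda\ge1$ be an integer. The random design above has $t=O(\beta d\lambda\log n)$ tests. For each fixed $S$ with $u\le|S|\le d$, Algorithm 1 returns $S$ with probability at least $1-(d+1)2^{-\lambda}$. It runs in time $O(t)$, given random access to the level functions.*

*Remark.* The decoder does not need tables of size $n$. The proofs use only that any $d+1$ values of $h$ are independent and uniform. We may therefore use polynomial hashing [19], as is done for classical group testing in [20]. Embed $[n]$ in the field with $\max\{2^L,q\}$ elements, and choose a uniformly random polynomial $f$ of degree at most $d$. Let the first $\log q$ bits of $f(j)$ specify $h(j)$. Interpolation gives the required independence.

Each block is then described by $O(d\log n)$ bits, and one evaluation of $h$ takes time $O(d\log^2n)$. Decoding takes time $t\times O(d\log n)$, including the time to read the whole description of the design. This is still within the bound of Theorem 1.

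## IV. Complexity of proposed scheme

It remains to choose $\lambda$. To compare the results with Theorem 1, we use two inequalities:

$$\beta\le\alpha,\qquad\text{and}\qquad a\log\frac ba\ge1\quad\text{for integers }b>a\ge1.\tag{4}$$

The first is an equality for $u=d$. For $u<d$, the number $\binom du/\alpha$ is a binomial probability, so $\alpha\ge\binom du\ge d$. The second follows from $(1+1/a)^a\ge2$.

### A. Deterministic decoding

**Theorem 3.** *Let $2\le u\le d\le n$. There exists a design with*

$$t=O\!\left(\beta d^2\log n\cdot\log\frac{\mathrm en}d\right)$$

*tests for which Algorithm 1 recovers every $S$ with $u\le|S|\le d$. The decoding time is $O(t)$, given random access to the level functions.*

*Proof.* There are at most $\sum_{k\le d}\binom nk\le(\mathrm en/d)^d$ defective sets. Apply Theorem 2 with

$$\lambda=\left\lceil d\log\frac{\mathrm en}d+\log(d+1)\right\rceil+1.$$

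By the union bound, the random design works for all of these sets simultaneously with probability at least $1/2$. Fix such a design. $\blacksquare$

By (4), $\beta\le\alpha$ and $\log\frac{\mathrm en}d=O(d\log\frac nd)$. This proves Theorem 1(i).

### B. Randomized decoding

**Theorem 4.** *Let $2\le u\le d\le n$ and $0<\epsilon<1$. There is a random design with*

$$t=O\!\left(\beta d\log n\cdot\log\frac d\epsilon\right)$$

*tests for which Algorithm 1 recovers each fixed $S$ with $u\le|S|\le d$ with probability at least $1-\epsilon$. The decoding time is $O(t)$, given random access to the level functions.*

*Proof.* Apply Theorem 2 with $\lambda=\lceil\log\frac{d+1}\epsilon\rceil$. $\blacksquare$

Let $\gamma=u\log\frac du+\log\frac1\epsilon$. By (4) and the endpoint convention, $\gamma\ge1$. Hence $\log\frac d\epsilon\le\log d+\gamma=O(d\gamma)$. Together with $\beta\le\alpha$, this proves Theorem 1(ii).

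## V. Conclusion

A random chain of nested pools, equipped with bit tests, samples a defective item for any threshold. Repeating the sample proves both main theorems of [8], with a number of tests polynomial in $d$ and $\log n$ uniformly in $u$. Our argument covers noiseless tests without a gap. It does not give an explicit deterministic design, and we do not claim that the number of tests is optimal.
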